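# Rational Learning Can Miss Every Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Levy (2015) showed that rational learning, in the sense of Kalai and Lehrer (1993), can produce play that is singular to every exact Nash equilibrium of a discounted repeated game. We show that it can also miss every exact *correlated* equilibrium, even when a mediator may advise the players privately at each stage. This is possible, for all sufficiently high discount factors, in each game near a three-player Prisoner's Dilemma. By contrast, in any two-player game with a feasible, strictly individually rational payoff, sufficiently patient learners always approach the set of exact correlated equilibrium plays in total variation. Among games whose minmax vector is interior to the feasible set, we characterise those in which patient learners can fail to do so. Finally, for each fixed discount factor we give an open set of $2\times2$ games whose repetitions have a single correlated equilibrium play, to which learning can remain singular.

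## 1 Introduction

In the model of [Kalai and Lehrer (1993)], each player of a repeated game best-replies to a belief about his opponents' strategies. If the true play is absolutely continuous with respect to each belief, forecasts become accurate by the theorem of [Blackwell and Dubins (1962)], and play comes to resemble that of approximate Nash equilibria. [Levy (2015)] showed that the word "approximate" cannot be dropped: from every date on, play may be singular to every exact Nash equilibrium. His examples have six and seven players and finely tuned payoffs, and he asks whether such failures are confined to non-generic games.

Much of the surrounding literature concerns the hypothesis on beliefs; see [Nachbar (1997)], [Foster and Young (2001)] and [Norman (2022)]. Another strand finds that when learning misses Nash equilibrium, it often still reaches the correlated equilibrium of [Aumann (1974)]. Examples are [Nyarko (1994)], [Foster and Vohra (1997)] and [Hart and Mas-Colell (2000)], which deal with equilibria of the stage game. Levy's main example fits this pattern. Its one-stage gains from deviation vanish while its continuation payoffs stay bounded away from the minmax levels, so its play is eventually that of an exact correlated equilibrium of the repeated game. One might therefore hope that correlation is all that is needed to make the theorem of Kalai and Lehrer exact.

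This paper examines that hope, allowing the mediator to observe the play and to send private messages at every stage. We obtain three results.

First, the hope fails robustly. In each game near a three-player Prisoner's Dilemma, and for all high enough discount factors, there are beliefs with a grain of truth under which the *support* of continuation play has probability zero in every correlated equilibrium. This strengthens Levy's conclusion and, in particular, answers his question on genericity.

Second, there are limits to such examples. In any two-player game with a feasible, strictly individually rational payoff, sufficiently patient learners do converge to exact correlated equilibrium. Their distance from it is at most a constant times their forecast error. The same holds in the three-player dilemmas above if any two players agree about the third. When the minmax vector is interior to the feasible set we obtain a complete answer: patient learners can fail to converge if and only if there are at least three players and, for at least two of them, correlated punishment is no harsher than independent punishment.

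Third, the patience needed in the two-player result cannot be chosen independently of the game. For each discount factor, convergence fails on an open set of $2\times2$ games, with beliefs that come from a Bayesian equilibrium.

Section 2 gives the model and the results, and Section 3 sketches the main construction. Sections 4 to 6 carry it out. Section 7 proves convergence, and Section 8 gives the two-player example. Appendix A collects probabilistic tools and Appendix B contains two deferred proofs.

## 2 The Model and the Results

A stage game $G$ has players $1,\dots,n$, with $n\ge2$. Player $k$ has a finite set $A^k$ of at least two actions and a payoff function $r^k$ on $A=\prod_kA^k$. Let $F$ be the convex hull of $r(A)$. Actions are publicly observed, and the payoff in the repeated game $G^\infty$ is $(1-\beta)\sum_{t\ge1}\beta^{t-1}r(a_t)$, where $0<\beta<1$. Fix $D>0$ with $|r^k(a)-r^k(a')|\le D$ for all $k,a,a'$, and put
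$$\eta=\frac{1-\beta}{\beta}D.$$
A loss of $\eta$ in continuation payoff outweighs any one-stage gain.

We write $h_t$ for the first $t$ profiles of a play and $|h|$ for the length of a history $h$. Let $Q$ be a distribution on plays with $Q(h)>0$. Then $Q(a\mid h)$ is the conditional probability of the next profile, $Q_h$ is the distribution of continuation play, and $w_Q(h)\in F$ is the expected payoff under $Q_h$. The total variation distance is $\|P-Q\|=2\sup_E|P(E)-Q(E)|$. For vectors, $|\cdot|$ is the supremum norm and $\gg$ is strict inequality in every coordinate.

**Definition 2.1.** Let $(\tau^{j,k})_{j,k}$ be an array of behavioural strategies, where $\tau^{j,j}$ is the strategy of Player $j$ and $\tau^{j,k}$ is his belief about Player $k$. Let $P$ be the distribution of play under $(\tau^{j,j})_j$, and $P^j$ the distribution under $(\tau^{j,k})_k$. The array is a *learning process* if, for each $j$, the strategy $\tau^{j,j}$ is a best reply to $(\tau^{j,k})_{k\ne j}$ and $P$ is absolutely continuous with respect to $P^j$. It has a *grain of truth* if $P\le CP^j$ for some constant $C$ and all $j$. It has *common beliefs* if $\tau^{j,k}$ is the same for all $j\ne k$.

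Beliefs are automatically common when $n=2$. Now take a repeated Bayesian game with finitely many independent types, in which each player knows his own payoffs. Conditional on a type profile, a Bayesian equilibrium is a learning process in the true game, with common beliefs and a grain of truth [Kalai and Lehrer (1993), Sec. 6].

A *correlated equilibrium* of $G^\infty$ is a Nash equilibrium of an extension in which a mediator, who observes past actions and remembers past messages, sends private messages before each stage ([Forges (1986)], [Myerson (1986)]). Let $\mathcal C$ be the set of distributions of play of correlated equilibria. It includes the plays of all Nash equilibria, with or without public randomisation. A learning process *converges to $\mathcal C$* if
$$\inf_{Q\in\mathcal C}\|P_{h_t}-Q\|\to0\qquad P\text{-a.s.}$$

Define the independent and the correlated minmax levels by
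$$m^k=\min_{\alpha\in\prod_{j\ne k}\Delta(A^j)}\ \max_{b^k}r^k(b^k,\alpha),\qquad c^k=\min_{\alpha\in\Delta(A^{-k})}\ \max_{b^k}r^k(b^k,\alpha).$$
Thus $c\le m$, with equality if $n=2$. Let $V=\{v\in F:v\ge m\}$. The following description of $\mathcal C$ is standard; compare [Sugaya and Wolitzky (2017)]. A proof is in Appendix B.

**Lemma 2.2.** *$Q\in\mathcal C$ if and only if, for every $h$ with $Q(h)>0$, every $k$ and all $a^k,b^k\in A^k$,*
$$\sum_{a^{-k}}Q(a\mid h)\Big[(1-\beta)\big(r^k(a)-r^k(b^k,a^{-k})\big)+\beta\big(w_Q^k(h,a)-c^k\big)\Big]\ge0.\tag{2.1}$$

After multiplication by $Q(h)$, the left side of (2.1) is the $Q$-integral of a continuous function of the play. Each of these *obedience inequalities* is therefore preserved under weak limits, and $\mathcal C$ is weakly compact.

**Definition 2.3.** Player $k$ is *exposed* if $m^k=c^k$ and some $f\in F$ has $f^k<m^k$ and $f^j>m^j$ for all $j\ne k$. He is *sheltered* if $v^k>c^k$ for all $v\in V$. A vector $v_*\in F$ is *coalition-optimal* if $v_*\gg c$ and, for some weights $\theta\gg0$, it maximises $\sum_{k\in S}\theta^kv^k$ over $F$ for every set $S$ of at least two players.

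Our main construction gives the following.

**Theorem 2.4.** *Suppose that $n\ge3$, that $V$ has non-empty interior, and that at least two players are exposed. For every $\beta$ close enough to $1$ there is a learning process with a grain of truth such that*
$$Q(\operatorname{supp}P_h)=0\quad\text{for every }Q\in\mathcal C\text{ and every }h\text{ with }P(h)>0.$$
*In particular $P_h\perp Q$ for all such $h$ and $Q$.*

The next theorem limits how far this can be taken.

**Theorem 2.5.** *Consider either of the following cases.*

*(a) $G$ has a coalition-optimal vector, and only processes with common beliefs are considered.*

*(b) Some $v\in F$ satisfies $v\gg m$, and at least $n-1$ players are sheltered.*

*For every $\beta$ close enough to $1$ there is $K=K(G,\beta)$ such that every learning process under consideration satisfies*
$$\inf_{Q\in\mathcal C}\|P_h-Q\|\le K\max_j\|P_h-P_h^j\|\quad\text{whenever }P(h)>0.\tag{2.2}$$
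*Consequently, every such process converges to $\mathcal C$.*

**Corollary 2.6.** *If $n=2$ and some $v\in F$ satisfies $v\gg m$, then for $\beta$ close enough to $1$ every learning process converges to $\mathcal C$.*

*Proof.* Take a Pareto-efficient $v_*\ge v$. Since $F$ is a polytope, $v_*$ maximises a weighted sum with positive weights, so it is coalition-optimal. Apply Theorem 2.5(a). □

**Corollary 2.7.** *Suppose $m$ is in the interior of $F$. For every $\beta$ close enough to $1$, some learning process fails to converge to $\mathcal C$ if and only if $n\ge3$ and $m^k=c^k$ for at least two players.*

*Proof.* Here $V$ has non-empty interior. Player $k$ is exposed if $m^k=c^k$ and sheltered otherwise. Apply Theorem 2.4, Theorem 2.5(b) and Corollary 2.6. □

For a concrete case, let each of three players choose whether to contribute. A contribution costs the contributor $\frac12$ and gives $1$ to each of the others.

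**Corollary 2.8.** *For each game near this Prisoner's Dilemma and every $\beta$ close enough to $1$, the conclusion of Theorem 2.4 holds, while every learning process with common beliefs converges to $\mathcal C$.*

*Proof.* The following facts survive small perturbations. Not contributing is dominant and hurts the others, so $m=c$ is the payoff when nobody contributes. The profile in which only $k$ contributes shows that $k$ is exposed. The set $F$ has dimension three, and full contribution pays some $v_*\gg m$, so $V$ has non-empty interior. Each contribution strictly raises the total payoff of every set of two or more players, so $v_*$ is coalition-optimal. □

Our last result shows that the threshold in Corollary 2.6 must depend on the game.

**Theorem 2.9.** *For every $\beta\in(0,1)$ there is a non-empty open set of $2\times2$ games, each with $m$ interior to $F$, with the following properties. The set $\mathcal C$ has a single element $Q$, and some learning process with a grain of truth has $P_h\perp Q$ whenever $P(h)>0$. This process arises from a Bayesian equilibrium in which one player has two types and the other has one.*

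We leave two questions open. We do not know whether common beliefs suffice for convergence of patient players in generic games with $n\ge3$. Also, when $m$ is not interior to $F$, a player may be neither exposed nor sheltered, and our results do not cover all such games.

From now on we add constants to the payoffs so that $c=0$.

## 3 Informal Construction Overview

- Play is divided into blocks. Each block starts with a fixed sequence of pure profiles, along which each of the exposed Players 1 and 2 is at some point only just willing to conform rather than be minmaxed.

- Player 3 then tosses a coin. Heads moves continuation payoff from Player 2 to Player 1, and tails moves it the other way. In block $i$, both also lose an amount of order $\varepsilon_i$, whatever the outcome.

- Each of the two believes that the coin favours him by $\varepsilon_i$, and this makes up for his loss. Since $\sum\varepsilon_i^2<\infty$, neither belief is ever refuted.

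- A mediator cannot bias the coin in favour of both. He can make up their joint loss only by leaving the prescribed play, with probability of order at least $\varepsilon_i$. Since $\sum\varepsilon_i=\infty$, he leaves it almost surely.

That disagreement about a coin can make two opponents both feel better off goes back to [Aumann (1974)]. Opposite biases about a third player, and long blocks that insulate one episode from the next, appear in [Levy (2015), Secs. 5 and 9]. The new step is to make the imagined surplus pay for two binding minmax constraints, which correlation cannot relax.

## 4 A Preliminary Finite Path

In Sections 4 to 6 we assume the hypotheses of Theorem 2.4, with Players 1 and 2 exposed. Thus $m^1=m^2=0$. Let $f_1,f_2$ be the corresponding vectors from Definition 2.3, and let $v_*$ be an interior point of $V$. We may take all three to be rational convex combinations of points of $r(A)$.

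Choose $\kappa>0$ such that the closed Euclidean ball of radius $5\kappa$ about $v_*$ lies in $V$. In particular $v_*^k\ge m^k+5\kappa$. Let $B$ be the concentric closed ball of radius $\kappa$, and put $\rho=\kappa/(4\sqrt n)$, so that $|z-v_*|\le4\rho$ implies $z\in B$. We take $\beta$ high enough that $\eta\le\rho$.

The first lemma is of a known type; see [Fudenberg and Maskin (1991)] and [Dasgupta and Ghosh (2019)].

**Lemma 4.1.** *For $\beta$ close enough to $1$, each $z\in B$ is the payoff of a sequence of pure profiles all of whose continuation payoffs lie in $B$.*

*Proof.* Let $d=\|z-v_*\|_2$. Choose $a$ with $(r(a)-v_*)\cdot(z-v_*)\ge2\kappa d$, and define $z'$ by $z=(1-\beta)r(a)+\beta z'$. Then
$$\beta^2\|z'-v_*\|_2^2\le d^2-4(1-\beta)\kappa d+(1-\beta)^2nD^2.$$
The right side is convex in $d$. For $\beta$ close to $1$ it is at most $\beta^2\kappa^2$ at $d=0$ and at $d=\kappa$. Hence $z'\in B$, and we may iterate. □

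For a finite sequence $g=(a_1,\dots,a_T)$, a terminal payoff $y\in\mathbb R^n$ and $1\le t\le T$, put
$$W_t(y)=(1-\beta)\sum_{u=t}^T\beta^{u-t}r(a_u)+\beta^{T+1-t}y,$$
$$S_t^k(y^k)=W_t^k(y)-(1-\beta)\max_{b^k}r^k(b^k,a_t^{-k})-\beta m^k.$$
If $S_t^k\ge0$, Player $k$ weakly prefers conforming at stage $t$ to deviating and then being minmaxed. Both $W_t^k$ and $S_t^k$ are affine functions of $y^k$ alone, with slope $\beta^{T+1-t}$.

**Proposition 4.2.** *For $\beta$ close enough to $1$ there are $g$ and $y$ such that:*

*(i) $|y-v_*|\le\rho$ and $|W_1(y)-v_*|\le2\rho$;*

*(ii) $\min_tS_t^k(y^k)=0$ for $k=1,2$;*

*(iii) $\min_tS_t^k(y^k)>0$ for $k\ge3$.*

*Proof.* Let $(z_1,z_2,z_3,z_4)=(f_2,v_*,f_1,v_*)$, and define a polygonal line by
$$x_0=v_*,\qquad x_i=\delta_ix_{i-1}+(1-\delta_i)z_i\quad(i=1,\dots,4).$$
Choose the $\delta_i\in(0,1)$ in turn so that $x_1^2=0$, $\delta_2=\frac12$, $x_3^1=0$ and $|x_4-v_*|\le\rho/2$. Along this line, coordinates 1 and 2 each have minimum $0$, and every other coordinate $k$ stays strictly above $m^k$.

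For each $i$ fix a periodic sequence of pure profiles with average payoff $z_i$. Let $g_i$ consist of its first $\lceil\ln\delta_i/\ln\beta\rceil$ terms, and let $g=(g_4,g_3,g_2,g_1)$. As $\beta\to1$, the value of the last $j$ terms of $g_i$ followed by a terminal payoff $x$ is
$$(1-\beta^j)z_i+\beta^jx+o(1),$$
uniformly in $j$ and $x$. Hence all the vectors $W_t(v_*)$ lie within $o(1)$ of the polygonal line, and the one at the start of $g_i$ tends to $x_i$.

Now $S_t^k$ differs from $W_t^k-m^k$ by at most $(1-\beta)D$. So $\min_tS_t^k(v_*^k)$ tends to $0$ for $k=1,2$ and is eventually positive for $k\ge3$. All slopes are at least $\beta^T$, which tends to $\delta_1\delta_2\delta_3\delta_4>0$. Therefore, for $\beta$ close to $1$ and $k=1,2$,
$$\min_tS_t^k(v_*^k-\rho)<0<\min_tS_t^k(v_*^k+\rho).$$
Choose $y^1,y^2$ by the intermediate value theorem, and set $y^k=v_*^k$ for $k\ge3$. Then $|W_1(y)-v_*|\le\rho+\rho/2+o(1)$. □

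Fix such $\beta$, $g$ and $y$. Let $t_1,t_2$ be stages at which the minima in (ii) are attained, and let $\underline S>0$ be the least of the minima in (iii).

## 5 The Strategies and Beliefs

Fix two profiles $a(+1)$ and $a(-1)$ that differ only in the action of Player 3. Let $\varepsilon_i=1/(4i)$, and let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors. For $i\ge1$ and $s=\pm1$ put
$$y_{i,s}=y+\rho s(\mathbf e_1-\mathbf e_2)-\rho\varepsilon_i(\mathbf e_1+\mathbf e_2),$$
and define $z_{i,s}$ by $y_{i,s}=(1-\beta)r(a(s))+\beta z_{i,s}$. We have $|y_{i,s}-v_*|\le3\rho$ and $|z_{i,s}-y_{i,s}|\le\eta\le\rho$, so $z_{i,s}\in B$. Choose integers $L_i\ge1$ with
$$\xi_i:=D\beta^{L_i}\le\min\{\rho\varepsilon_i/2,\ \kappa2^{-i-1},\ \underline S\}.$$

Block $i$ has three parts:

1. the sequence $g$;
2. the *toss*, a single stage with profile $a(s_i)$, where Player 3 chooses the sign $s_i$;
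3. the *tail*, consisting of the first $L_i$ terms of the sequence that Lemma 4.1 gives for $z_{i,s_i}$.

A history or play is *on the script* if it follows blocks $1,2,\dots$ for some choice of signs. If block $i$ is played according to the script then, whatever follows it,
$$\big|\,\text{payoff from the toss of block }i\text{ onwards}-y_{i,s_i}\big|\le\xi_i.\tag{5.1}$$

Let $\nu$ be the law of independent fair signs, and let $\Omega_0$ be the event $\sup_I|\sum_{i\le I}\varepsilon_is_i|\le1$. Since $\sum\varepsilon_i^2<\frac19$, Kolmogorov's inequality gives $\nu(\Omega_0)\ge\frac89$. The strategies and beliefs are as follows.

- On the script, everyone continues to follow it. Player 3 generates his signs with law $\nu(\cdot\mid\Omega_0)$. After sign histories that are null for this law, he uses a fair coin.

- Off the script, each Player $j$ believes that the others play, at every stage, a fixed independent profile that holds him to $m^j$. He plays a stage best reply to it.

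- Each Player $j\ne3$ believes that the signs are independent. He gives $s_i$ mean $2\varepsilon_i$ if $j=1$, mean $-2\varepsilon_i$ if $j=2$, and mean $0$ otherwise.

- Player 3 believes that, at the first stage of the tail following $s_i=s$, Player 1 takes a fixed action off the script with probability $q_{i,s}$.

- All other beliefs on the script are correct.

The only purpose of the numbers $q_{i,s}$ is to make Player 3 exactly indifferent.

**Lemma 5.1.** *There are $q_{i,s}\in[0,2^{-i}/3]$ such that, at each toss, both signs give Player 3 the same subjective payoff. This payoff is within $\xi_i$ of $y^3$.*

*Proof.* Let $I_3=[\min r^3,\max r^3]$. For $J\in I_3$, let $u_{i,s}(J)$ be his payoff from the toss of block $i$ onwards if he chooses $s$, the tail is played, and he then receives the continuation payoff $J$. It is within $\xi_i$ of $y^3$. The maps
$$\Psi_i(J)=W_1^3\big(\min_su_{i,s}(J)\big)$$
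are $\beta$-contractions of $I_3$. Taking limits of their compositions gives $J_i\in I_3$ with $J_i=\Psi_i(J_{i+1})$.

Write $u_{i,s}=u_{i,s}(J_{i+1})$, so that $u_{i,s}\ge m^3+4\kappa$. If Player 1 were to leave the script at the first stage of the tail, this payoff would be replaced by some $u'_{i,s}\le m^3+2\eta\le m^3+\kappa$. So there is $q_{i,s}\le2\xi_i/(3\kappa)$ with
$$(1-q_{i,s})u_{i,s}+q_{i,s}u'_{i,s}=\min_{s'}u_{i,s'}.$$
With these probabilities, the bounded sequence $(J_i)$ satisfies the recursion for his subjective payoffs at the starts of the blocks, whichever signs he chooses. By discounting, it equals those payoffs. □

**Lemma 5.2.** *Each player's strategy is a best reply to his beliefs.*

*Proof.* We rule out one-stage deviations at every history. Off the script this is immediate. A player who leaves the script expects a continuation payoff of $m^k$.

Let $Y_i^k$ be the subjective payoff of Player $k$ at the toss of block $i$. For $k=1,2$, (5.1) gives $|Y_i^k-y^k-\rho\varepsilon_i|\le\xi_i$, so $y^k\le Y_i^k\le y^k+\rho$. For $k\ge3$ we have $|Y_i^k-y^k|\le\xi_i\le\min\{\rho,\underline S\}$. In both cases $S_t^k(Y_i^k)\ge0$ for all $t$, so nobody gains by deviating during $g$.

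It also follows that the subjective payoff $J$ of Player $k$ at the start of any block is within $3\rho\le\kappa$ of $v_*^k$. If the last $j\ge0$ stages of a tail are played as prescribed, his payoff from that point is $z^k+\beta^j(J-\tilde z^k)$ for some $z,\tilde z\in B$. This is at least $v_*^k-3\kappa\ge m^k+2\kappa$.

The departure that Player 3 imagines has probability at most $\frac16$ and leaves him at least $m^3-\eta$. Hence, at the toss and at each stage of the tail, every player who conforms expects a continuation payoff of at least $m^k+\kappa\ge m^k+\eta$. So leaving the script is unprofitable. Finally, Player 3 is indifferent between the signs by Lemma 5.1. □

**Lemma 5.3.** *The beliefs have a grain of truth.*

*Proof.* We have $P^3\ge\prod_i(1-2^{-i}/3)\,P$, and $P^j\ge\frac89P$ for $j\ge4$. Players 1 and 2 assign to the signs $(s_1,\dots,s_I)$ the probabilities $2^{-I}\prod_{i\le I}(1\pm2\varepsilon_is_i)$. Suppose these signs begin a sequence in $\Omega_0$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, the product is at least $e^{-3}$. The true probability is at most $\frac982^{-I}$ for such signs, and is zero for all others. Hence $P\le\frac98e^3P^j$ for $j=1,2$. □

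## 6 Proof of No Convergence to Correlated Equilibrium

*Proof of Theorem 2.4.* By Lemmas 5.2 and 5.3 we have a learning process with a grain of truth. Fix $h$ with $P(h)>0$ and $Q\in\mathcal C$, and regard $Q$ as a distribution on continuations of $h$. For each block $i$ that starts after $h$, let $E_i$ be the event that play stays on the script until that block starts. The support of $P_h$ lies in the closed set $E=\bigcap_iE_i$.

Fix such an $i$ and $k\in\{1,2\}$. Apply (2.1) at each history on the script that leads to stage $t_k$ of block $i$. Take $a^k$ to be the prescribed action, and $b^k$ a stage best reply to the prescribed actions of the others. Multiply each inequality by the probability of its history, and sum.

The result has the form $E_Q[Z^k]\ge0$. The variable $Z^k$ is zero unless one of these histories occurs and Player $k$ then plays $a^k$. In that case it is the bracket in (2.1), with the realised continuation payoff in place of $w_Q^k$. So $|Z^k|\le D$, and $Z^k=0$ outside $E_i$.

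Let $U$ be the realised payoff from the toss of block $i$ onwards. Since $m^k=c^k$ and $S_{t_k}^k(y^k)=0$, on $E_{i+1}$ we have
$$Z^k=S_{t_k}^k(U^k)=\beta^{T+1-t_k}(U^k-y^k).$$
Put $Z=\sum_{k=1,2}\beta^{-(T+1-t_k)}Z^k$. The sign $s_i$ cancels in this sum, so (5.1) gives
$$Z\le-2\rho\varepsilon_i+2\xi_i\le-\rho\varepsilon_i\qquad\text{on }E_{i+1}.$$
Moreover $Z\le2D\beta^{-T}$ everywhere, and $Z=0$ outside $E_i$. From $E_Q[Z]\ge0$ we obtain
$$\rho\varepsilon_i\,Q(E_{i+1})\le2D\beta^{-T}\big(Q(E_i)-Q(E_{i+1})\big).$$
The right sides have a finite sum, while $Q(E_{i+1})\ge Q(E)$ and $\sum\varepsilon_i=\infty$. Hence $Q(E)=0$. □

## 7 When Convergence Holds

We turn to Theorem 2.5. Convergence follows from (2.2) and Theorem 9.1. The continuation of a learning process after a history of positive probability is again a learning process, so it suffices to prove (2.2) at the empty history. We treat case (a) here and case (b) in Appendix B.

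Let $R$ be a distribution on plays with $R(h)>0$. A *line* $\ell$ of Player $k$ is the set of profiles in which he takes a given action. Its *requirement* at $h$ is
$$N_\ell=\frac{1-\beta}{\beta}\max_{b^k}\sum_{a\in\ell}R(a\mid h)\big(r^k(b^k,a^{-k})-r^k(a)\big)\le\eta R(\ell\mid h).$$
We measure the violations of (2.1) by
$$e_R^k(h)=\sum_{\ell\text{ of }k}\Big(N_\ell-\sum_{a\in\ell}R(a\mid h)w_R^k(h,a)\Big)^+,\qquad\mathcal E(R)=\sum_hR(h)\sum_ke_R^k(h).$$

To *switch to* $z\in F$ is to draw all later profiles independently from a fixed distribution on $A$ with expected payoff $z$. We only switch to vectors whose coordinates are all at least $\eta$. Such play satisfies (2.1).

A *modification* of $R$ follows $R$ but may switch, at random, after any history. Let $y(h)$ be its expected continuation payoff if $h$ is reached without a switch. Let $x(h)$ be that payoff if, in addition, no switch is made at $h$. Suppose that
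$$Y_\ell:=\sum_{a\in\ell}R(a\mid h)y^k(h,a)\ge N_\ell\quad\text{for each }k\text{ and each line }\ell\text{ of }k.\tag{7.1}$$
Then the law of the modification satisfies (2.1) at $h$. Indeed, that inequality is a non-negative combination of (7.1) and the inequalities for play after a switch. Summing (7.1) over the lines of $k$ also gives $x^k(h)\ge(1-\beta)c^k=0$.

In case (a), rescale the payoffs so that all weights $\theta^k$ equal $1$. This changes neither best replies nor $\mathcal C$. Let $v_*$ be coalition-optimal, put $\gamma=\frac12\min_kv_*^k$, and take $\beta$ so high that $|A|\eta\le\gamma$. For $x\in F$ with $x^k\le v_*^k$,
$$\sum_{j\ne k}(x^j-v_*^j)^+\le v_*^k-x^k.\tag{7.2}$$
This is trivial if the left side is zero. Otherwise apply Definition 2.3 to $S=\{k\}\cup\{j:x^j>v_*^j\}$.

The main step is an error bound in the spirit of [Hoffman (1952)], for the infinite system (2.1). Repairing one player's inequality may break another's, at the same stage or earlier, and we must show that this does not snowball.

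**Proposition 7.1.** *In case (a), every distribution $R$ on plays satisfies*
$$\inf_{Q\in\mathcal C}\|R-Q\|\le\frac{2|A|}{\gamma(1-\beta)}\,\mathcal E(R).$$

*Proof.* Fix a horizon $T$. We construct a modification by backward induction, switching only to $v_*$. After $T$ stages we switch for certain, and we set $x(h)=v_*$ for $|h|=T$.

Let $|h|<T$ and $R(h)>0$. Ignore profiles and lines of zero conditional probability, and suppose the non-negative vectors $x(h,a)\in F$ have been defined. We must choose probabilities $\pi(a)$ of switching after $(h,a)$, which give
$$y(h,a)=(1-\pi(a))x(h,a)+\pi(a)v_*.$$
List the profiles in increasing order of $R(a\mid h)$, breaking ties arbitrarily. Call the last member of each line its *head*. Start with $\pi=0$ and go through the list. At $a$, raise $\pi(a)$ just until every line with head $a$ satisfies (7.1).

Suppose a line $\ell$ of Player $k$ with head $a$ currently fails (7.1). Since all the vectors $y(h,\cdot)$ are non-negative,
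$$R(a\mid h)y^k(h,a)<\eta R(\ell\mid h)\le|A|\eta R(a\mid h).$$
Hence $y^k(h,a)<\gamma$, which implies
$$\pi(a)<1\quad\text{and}\quad v_*^k-x^k(h,a)>\gamma.\tag{7.3}$$
In particular each step can be completed. A line is not altered after its head has been treated, so (7.1) holds at the end. Thus $x(h)\ge0$ and the induction continues. The resulting law $Q^T$ belongs to $\mathcal C$.

To bound the switching probabilities at $h$, put
$$M_\ell=\max\Big\{N_\ell,\ \sum_{a\in\ell}R(a\mid h)w_R^k(h,a)\Big\},\qquad\Phi=\sum_\ell(M_\ell-Y_\ell)^+,$$
where the last sum is over the lines of all players. Let $\Phi(h)$ be the value of $\Phi$ at $\pi=0$.

While $\pi(a)$ is being raised, some line with head $a$ fails, say a line of Player $k$. Its term in $\Phi$ falls at rate $R(a\mid h)(v_*^k-x^k(h,a))$. The other terms together rise at rate at most $R(a\mid h)\sum_{j\ne k}(x^j(h,a)-v_*^j)^+$. By (7.2), $\Phi$ never increases.

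Each $Y_\ell$ is affine in $\pi(a)$, and the lines with head $a$ satisfy (7.1) at $\pi(a)=1$. So if $\pi(a)$ is raised at all, one of these lines fails throughout the raising. Its shortfall at the start of that step is at most $\Phi(h)$. By (7.3), the final probability satisfies
$$\gamma R(a\mid h)\pi(a)\le\Phi(h).\tag{7.4}$$

Let $d(h)=\sum_k(w_R^k(h)-x^k(h))^+$. We have $w_R^k(h)-x^k(h)\le\beta\sum_{\ell\text{ of }k}(M_\ell-Y_\ell)$ at the final $\pi$. Together with the definition of $\Phi(h)$, this gives
$$d(h)\le\beta\Phi(h),\qquad\Phi(h)\le\sum_ke_R^k(h)+\sum_aR(a\mid h)d(h,a).$$
Also $d(h)\le nD$ when $|h|=T$. Iterating these inequalities, for $T'<T$ we get
$$\sum_{|h|<T'}R(h)\Phi(h)\le\frac{\mathcal E(R)+nD\beta^{T-T'}}{1-\beta}.$$
By (7.4), the probability of a switch in the first $T'$ stages is at most $|A|/\gamma$ times this quantity. The distance between the marginals of $R$ and $Q^T$ on those stages is at most twice that probability.

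Let $Q\in\mathcal C$ be a weak limit point of $Q^T$ as $T\to\infty$. The asserted bound holds for all finite marginals of $R$ and $Q$, and hence for $R$ and $Q$ themselves. □

*Proof of Theorem 2.5(a).* Let $\varepsilon=\max_j\|P-P^j\|$. Let $\sigma^k$ be the common belief about Player $k$, and let $R^0$ be the distribution of play under $(\sigma^k)_k$. If $P(h)>0$, then
$$\Big(\frac{R^0(h)}{P(h)}\Big)^{n-1}=\prod_j\frac{P^j(h)}{P(h)},\quad\text{so}\quad\Big(1-\frac{R^0(h)}{P(h)}\Big)^+\le\sum_j\Big(1-\frac{P^j(h)}{P(h)}\Big)^+.$$
Let $\zeta$ be the first $t$ with $P(h_t)=0$. Let $R$ follow $R^0$ and switch to $v_*$ after $h_\zeta$. Then $R(h)=R^0(h)$ whenever $P(h)>0$. So (9.1) gives $\|P-R\|\le n\varepsilon$, and therefore $R(\zeta<\infty)\le n\varepsilon/2$.

It remains to bound $\mathcal E(R)$. Only histories $h$ with $P(h)>0$ and $R(h)>0$ contribute. Let $U^k(h)\ge m^k\ge0$ be the optimal continuation payoff of Player $k$ against $\sigma^{-k}$. Define the *regret* of an action as $U^k(h)$ minus the payoff from taking that action and then continuing optimally. Regrets lie in $[0,D]$. An action taken before stage $\zeta$ has regret zero, since his best reply uses it at a history of positive $P^k$-probability.

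Let $u$ be his expected payoff under $R$ from $h$ onwards, given that he plays $a^k$ at $h$. By telescoping, $U^k(h)-u$ is the expected discounted sum of his regrets up to stage $\zeta$, plus the expectation of $\beta^{\zeta-|h|}(U^k(h_\zeta)-v_*^k)$. With $\beta^\infty=0$, it follows that
$$U^k(h)-u\le2D\,E_R\big[\beta^{\zeta-1-|h|}\mid h,a^k\big].$$
Since $U^k(h)\ge(1-\beta)\max_{b^k}r^k(b^k,\sigma^{-k}(h))$, we get
$$e_R^k(h)\le\frac{2D}{\beta}E_R\big[\beta^{\zeta-1-|h|}\mid h\big].$$
Summing over $h$ and $k$ gives $\mathcal E(R)\le n^2D\varepsilon/(\beta(1-\beta))$. Proposition 7.1 and the triangle inequality now give (2.2). □

## 8 A Two-Player Example and Its Bayesian Game

We prove Theorem 2.9. Fix $\beta$, and put $\delta=1-\beta$ and $\varepsilon=\delta^2/200$. Players 1 and 2 choose $a,b\in\{0,1\}$ respectively, and
$$r^1(a,b)=(a-\hat p)(b-q),\qquad r^2(a,b)=-(a-p)(b-\hat q),$$
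where
$$\tfrac13<q<\tfrac23,\qquad|\hat q-q|<\varepsilon,\qquad0<\hat p<\varepsilon,\qquad0<p<(\beta\hat p)^2.$$
These games, together with their positive affine transformations, form an open set of $2\times2$ games. Indeed, the four parameters are continuous functions of the coefficients of $a$, $b$ and $ab$ in the two payoffs.

The stage equilibrium plays $1$ with probabilities $(p,q)$. The maxmin actions play $1$ with probabilities $(\hat p,\hat q)$, and $m=c=0$. These are games of the kind discussed in [Aumann and Maschler (1972)], where equilibrium pays only the maxmin level but uses different strategies. Note that
$$r^1+r^2=(p-\hat p)(b-q)+(\hat q-q)(a-p)\le2\varepsilon.\tag{8.1}$$
This sum is not constant, so $r^1$, $r^2$ and $1$ are linearly independent and $F$ is two-dimensional. As $0$ is the payoff of a fully mixed profile, it is interior to $F$.

**Lemma 8.1.** *The only element of $\mathcal C$ is the independent repetition of $(p,q)$.*

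*Proof.* Let $M_k$ be the highest payoff of Player $k$ in $\mathcal C$, and let $B_k=\beta M_k/\delta$. Payoffs in $\mathcal C$ are non-negative, so $0\le B_k\le2\varepsilon/\delta$ by (8.1). By Lemma 2.2, continuations of elements of $\mathcal C$ lie in $\mathcal C$.

Consider the law of $(a,b)$ after any history of positive probability under any element of $\mathcal C$. Put
$$\alpha=E[a],\qquad X_i=E[(b-q)1_{a=i}],\qquad Y_j=E[(a-p)1_{b=j}].$$
The obedience inequalities imply
$$X_1\ge-B_1\alpha,\qquad X_0\le B_1,\qquad Y_1\le B_2,\qquad Y_0\ge-B_2.$$
The first and third give $(q-B_1)\alpha\le E[ab]\le p+B_2$, so $\alpha\le6(p+B_2)$. Let $N=7B_1(p+B_2)$. Then
$$Z:=E[(a-p)(b-q)]=(1-p)X_1-pX_0=(1-q)Y_1-qY_0$$
lies in $[-N,B_2]$. We also have the identities
$$q(\alpha-p)=Y_1-Z,\qquad(1-q)(\alpha-p)=Y_0+Z,\qquad pE[b-q]=X_1-Z.$$
They give $|\alpha-p|\le3(N+B_2)$ and $E[b-q]\ge-(N+B_2)/p$. Hence
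$$E[r^2]=-Z+(\hat q-q)(\alpha-p)\le N+3\varepsilon(N+B_2),$$
$$E[r^1]=Z-(\hat p-p)E[b-q]\le\varepsilon(N+B_2)/p.$$
These bounds hold at every stage. They therefore bound $M_2$ and $M_1$, and so also $\delta B_2$ and $\delta B_1$.

The first bound gives $B_2\le3N/\delta$. Then $N\le7B_1p+42\varepsilon N/\delta^2$, so $N\le14B_1p$. The second bound now gives
$$\delta B_1\le\frac{4\varepsilon N}{\delta p}\le\frac{56\varepsilon}{\delta}B_1=\frac{56}{200}\,\delta B_1.$$
Thus $B_1=0$, and then $N=B_2=Z=0$ and $\alpha=p$. Since $X_1\ge0\ge X_0$ and $Z=0$, we get $X_0=X_1=0$. So $b$ has mean $q$ and is independent of $a$. □

*Proof of Theorem 2.9.* Put $\lambda=\beta\hat p$. Divide time into blocks, where block $i$ has $L_i+1$ stages and $L_i=\lfloor\ln i/\ln\lambda^{-2}\rfloor$. Since $p<\lambda^2$,
$$\sum_i\lambda^{2L_i}\ge\sum_i\frac1i=\infty,\qquad\sum_ip^{L_i+1}\le\sum_ii^{-\ln p/\ln\lambda^2}<\infty.\tag{8.2}$$
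Let $\nu$ be the law of independent actions with mean $p$. Let $E$ be the event that each block contains a $0$. By (8.2), $0<\nu(E)<1$.

Call a stage *active* if Player 1 has not yet played $0$ in the current block. The strategies and beliefs are as follows.

- At an active stage followed by $j$ further stages of its block, Player 2 plays $1$ with probability $q(1-\lambda^j)$. At all other stages he uses probability $q$.
- Player 1 generates his actions with law $\nu(\cdot\mid E)$, ignoring the actions of Player 2.
- Player 1's belief is correct. Player 2 believes that Player 1 uses $\nu$.

Player 2 is indifferent among all his strategies. Player 1 earns $0$ at inactive stages, and his actions in one block do not affect later blocks. We claim that at an active stage with $j$ stages to follow, his optimal discounted sum over the rest of the block is $\hat pq\lambda^j$. Playing $0$ earns exactly this. If $j=0$, playing $1$ earns less. If $j\ge1$, then by induction playing $1$ earns
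$$-(1-\hat p)q\lambda^j+\beta\hat pq\lambda^{j-1}=\hat pq\lambda^j.$$
This proves the claim, and shows that any strategy that plays $0$ at least once in each block is optimal. Moreover $P^1=P$ and $P^2\ge\nu(E)P$. So we have a learning process with a grain of truth.

The first stage of each block is always active. After any history, Player 2's first actions in the later blocks are therefore independent, with means $q(1-\lambda^{L_i})$. Under the unique $Q\in\mathcal C$ they are independent with mean $q$. By (8.2) and Theorem 9.2, $P_h\perp Q$ whenever $P(h)>0$.

Finally, as in [Levy (2015), Sec. 8], add an indifferent type. With probability $\nu(E)$, Player 1 has payoff $r^1$ and plays as above. Otherwise his payoff is identically zero and he uses $\nu(\cdot\mid E^c)$. The average of the two strategies is $\nu$. Together with Player 2's strategy they form a Bayesian equilibrium, which gives our process conditional on the first type. □

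## 9 Appendix A: Probabilistic Tools

The distance between two distributions on plays is the supremum of the distances between their finite marginals. Hence
$$\|P-Q\|=\sup_t\,2E_P\Big[\Big(1-\frac{Q(h_t)}{P(h_t)}\Big)^+\Big],\tag{9.1}$$
and the distance is lower semicontinuous under weak convergence.

**Theorem 9.1** [Blackwell and Dubins (1962)]. *If $P$ is absolutely continuous with respect to $Q$, then $\|P_{h_t}-Q_{h_t}\|\to0$ $P$-a.s.*

**Theorem 9.2** [Kakutani (1948)]. *If $0<q<1$, $q_i\to q$ and $\sum_i(q_i-q)^2=\infty$, then the product of Bernoulli laws with means $q_i$ is singular to the product of Bernoulli laws with mean $q$.*

**Lemma 9.3.** *Set $\|P_h-Q_h\|=2$ when $P(h)>0=Q(h)$. Then for every stopping time $\zeta$,*
$$E_P\big[\|P_{h_\zeta}-Q_{h_\zeta}\|\,1_{\zeta<\infty}\big]\le2\|P-Q\|.$$

*Proof.* For each $h$ with $P(h)>0$,
$$P(h)\|P_h-Q_h\|\le\|P(h)P_h-Q(h)Q_h\|+|P(h)-Q(h)|.$$
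The histories at which $\zeta$ stops define disjoint events. Summed over them, each term on the right gives at most $\|P-Q\|$. □

## 10 Appendix B: Proofs from Sections 2 and 7

*Proof of Lemma 2.2.* By the minimax theorem, Player $k$ has a mixed action that guarantees $c^k$ against correlated opponents. In a correlated equilibrium, consider the following deviation. If he is about to play $a^k$ after $h$, he plays $b^k$ instead and uses that mixed action from then on. This is unprofitable only if (2.1) holds.

Conversely, suppose (2.1) holds. As long as everyone has obeyed, let the mediator draw a profile from $Q(\cdot\mid h)$ and tell each player his own action. Once some Player $k$ has disobeyed, let the mediator recommend to the others independent draws from a distribution that holds $k$ to $c^k$, and tell $k$ nothing. Until he first disobeys, a player knows only the history and his current recommendation. By (2.1), no first disobedience is profitable, whatever he does afterwards. □

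*Proof of Theorem 2.5(b).* Let Players $2,\dots,n$ be sheltered. Choose $\omega>0$ with $v^k\ge\omega$ for all $v\in V$ and $k\ge2$. Choose $v_*\in F$ and $\gamma>0$ with $v_*^k\ge m^k+2\gamma$ for all $k$. Take $\beta$ so high that
$$\eta\le\gamma\quad\text{and}\quad\eta+D\eta/\gamma<\omega.$$
Put $C=D^2/\gamma$, and choose $\delta\in(0,1)$ so small that
$$\omega-\frac{D\eta}{\gamma}-3C\delta-\frac{2DC\delta}{\gamma(1-\beta)}\ge\eta.\tag{10.1}$$
These constants do not depend on the learning process.

We start from $P^1$. It satisfies Player 1's obedience inequalities, because he best-replies and can always secure $m^1\ge0$. For $P^1(h)>0$, write $w(h)=w_{P^1}(h)$ and
$$\Delta(h)=\sum_k\|P_h^1-P_h^k\|,$$
with the convention of Lemma 9.3. Let $\Delta_0$ be the value of $\Delta$ at the empty history. Player $k$ expects at least $m^k$ after each history that he considers possible. Hence $w^k(h)\ge m^k-D\Delta(h)$.

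*Step 1: stopping when forecasts diverge.* Move $w(h)$ the fraction $\min\{1,D\Delta(h)/\gamma\}$ of the way to $v_*$. The result lies in $V$ and is within $C\Delta(h)$ of $w(h)$. In particular,
$$w^k(h)\ge\omega-C\Delta(h)\qquad(k\ge2).$$
If the first coordinate of the result is below $\eta$, move a further fraction $\eta/\gamma$ of the way to $v_*$; this raises that coordinate. Call the final point $z(h)$. It lies in $V$, all its coordinates are at least $\eta$, and
$$z^1(h)\ge w^1(h)-C\Delta(h),\qquad z^k(h)\ge w^k(h)-C\Delta(h)-D\eta/\gamma\quad(k\ge2).$$

Let $\zeta$ be the first $t\ge0$ with $\Delta(h_t)>\delta$. Let $R$ follow $P^1$ and switch to $z(h_\zeta)$ after $h_\zeta$. Call $h$ *live* if $R(h)>0$ and this switch is not made at or before $h$. For live $h$,
$$w_R(h)-w(h)=E_{P^1}\big[\beta^{\zeta-|h|}\big(z(h_\zeta)-w(h_\zeta)\big)\mid h\big],$$
where terms with $\zeta=\infty$ are zero. So Lemma 9.3 gives, for live $h$,
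$$w_R^k(h)\ge\omega-D\eta/\gamma-3C\delta\qquad(k\ge2),\tag{10.2}$$
$$e_R^1(h)\le C\,E_{P^1}\big[\beta^{\zeta-1-|h|}\Delta(h_\zeta)\mid h\big]\le2C\delta.\tag{10.3}$$
At other histories $e_R^1=0$. The same lemma and Markov's inequality give
$$\sum_hR(h)e_R^1(h)\le\frac{2C\Delta_0}{1-\beta},\qquad\|R-P^1\|\le\frac{4\Delta_0}{\delta}.\tag{10.4}$$

*Step 2: repairing Player 1's inequalities.* Fix $T$ and modify $R$ by backward induction. Set $x=w_R$ at histories that are not live and at histories of length at least $T$. At a live $h$ with $|h|<T$, consider each line $\ell$ of Player 1. After $(h,a)$ with $a\in\ell$, switch to $v_*$ with probability $\pi_\ell$, the least number that makes this line satisfy (7.1).

Suppose the line fails at $\pi_\ell=0$. Then the conditional average of $x^1(h,a)$ on it is below $\eta\le\gamma$, so raising $\pi_\ell$ increases $Y_\ell$ at rate at least $\gamma R(\ell\mid h)$. The line satisfies (7.1) at $\pi_\ell=1$. By induction $x^1\ge w_R^1$ everywhere, and therefore
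$$\sum_\ell R(\ell\mid h)\pi_\ell\le e_R^1(h)/\gamma.\tag{10.5}$$

By (10.3) and (10.5), the conditional probability of a new switch after any one stage is at most $2C\delta/\gamma$. Hence
$$|x(h)-w_R(h)|\le\frac{2DC\delta}{\gamma(1-\beta)}.$$
By (10.1) and (10.2), $x^k(h)\ge\eta$ for $k\ge2$ at every live history. The same holds at the other histories, by the choice of $z$. So $y^k\ge\eta$ as well, and the lines of Players $2,\dots,n$ satisfy (7.1).

The law $Q^T$ of this modification therefore satisfies (2.1) at all histories shorter than $T$. By (10.4) and (10.5),
$$\|Q^T-P^1\|\le\Big(\frac4\delta+\frac{4C}{\gamma(1-\beta)}\Big)\Delta_0.$$
Any weak limit point of $Q^T$ lies in $\mathcal C$ and satisfies the same bound. Since $\Delta_0\le2n\max_j\|P-P^j\|$, inequality (2.2) follows. □

## References

[Aumann (1974)] Subjectivity and Correlation in Randomized Strategies, *J. Math. Econ.*, 1, 67–96.

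[Aumann and Maschler (1972)] Some Thoughts on the Minimax Principle, *Management Science*, 18, 54–63.

[Blackwell and Dubins (1962)] Merging of Opinions with Increasing Information, *Ann. Math. Statist.*, 33, 882–886.

[Dasgupta and Ghosh (2019)] Repeated Games Without Public Randomization: A Constructive Approach, working paper.

[Forges (1986)] An Approach to Communication Equilibria, *Econometrica*, 54, 1375–1385.

[Foster and Vohra (1997)] Calibrated Learning and Correlated Equilibrium, *Games Econ. Behav.*, 21, 40–55.

[Foster and Young (2001)] On the Impossibility of Predicting the Behavior of Rational Agents, *Proc. Nat. Acad. Sci.*, 98, 12848–12853.

[Fudenberg and Maskin (1991)] On the Dispensability of Public Randomization in Discounted Repeated Games, *J. Econ. Theory*, 53, 428–438.

[Hart and Mas-Colell (2000)] A Simple Adaptive Procedure Leading to Correlated Equilibrium, *Econometrica*, 68, 1127–1150.

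[Hoffman (1952)] On Approximate Solutions of Systems of Linear Inequalities, *J. Res. Nat. Bur. Standards*, 49, 263–265.

[Kakutani (1948)] On Equivalence of Infinite Product Measures, *Ann. Math.*, 49, 214–224.

[Kalai and Lehrer (1993)] Rational Learning Leads to Nash Equilibrium, *Econometrica*, 61, 1019–1045.

[Levy (2015)] Limits to Rational Learning, *J. Econ. Theory*, 160, 1–23. Section numbers and descriptions refer to Oxford Economics Discussion Paper 731 (2014).

[Myerson (1986)] Multistage Games with Communication, *Econometrica*, 54, 323–358.

[Nachbar (1997)] Prediction, Optimization, and Learning in Repeated Games, *Econometrica*, 65, 275–309.

[Norman (2022)] The Possibility of Bayesian Learning in Repeated Games, *Games Econ. Behav.*, 136, 142–152.

[Nyarko (1994)] Bayesian Learning Leads to Correlated Equilibria in Normal Form Games, *Econ. Theory*, 4, 821–841.

[Sugaya and Wolitzky (2017)] Bounding Equilibrium Payoffs in Repeated Games with Private Monitoring, *Theoretical Economics*, 12, 691–729.
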